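# The Exact Rate of Pathwise Mean-Field Approximation with Smooth Elliptic Interacting Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their study of risk-sensitive mean-field games, Tembine, Zhu and Başar bound by $O(n^{-1/2})$ the Wasserstein distance between the trajectory law of one of $n$ players and its McKean–Vlasov limit. Their model lets the mean field enter the volatility. We determine how far this bound can be improved, for any number $k\le n$ of players. We assume a common feedback with smooth, bounded, uniformly elliptic closed-loop coefficients, and i.i.d. initial states with all moments. If the mean field affects the noise covariance to first order, then for large $n$ the distance has exact order $\frac kn\sqrt{\log(en/k)}$. Otherwise it is $O(k/n)$. Thus the rate $k/n$, known for additive noise, fails for every system of the first kind. For one player, the same order $\sqrt{\log n}/n$ governs the worst-case error of risk-sensitive costs with bounded Lipschitz path-dependent losses.

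## I. Introduction

Mean-field models replace $n$ interacting players by independent copies of a McKean–Vlasov process. For an expected cost that is additive in time, the resulting error depends only on fixed-time distributions. A risk-sensitive cost exponentiates the accumulated loss, so it depends on the law of the whole trajectory.

Tembine, Zhu and Başar [1] study such games with a mean field in both the drift and the volatility. Their Proposition 5 bounds the Wasserstein distance between one player's trajectory law and its limit by $C/\sqrt n$. The proof is the coupling argument of McKean and Sznitman [2].

Faster rates have since been found. For additive noise, Lacker [3] proved that the relative entropy of $k$ trajectories is $O(k^2/n^2)$, and deduced Wasserstein bounds of order $k/n$. Arnese and Lacker [4] extended the sharp rate to drifts that are nonlinear in the measure. For interacting volatility, weak errors of order $1/n$ are known at fixed times [5], [6]. The closest result is that of Grass, Guillin and Poquet [7], who obtain Lacker's entropy rate at fixed times, on the torus, for small interaction in the diffusion coefficient.

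These results suggest a rate $k/n$ for trajectories as well. Entropy is unsuited to this question, because a player's quadratic variation records the random empirical measure.

We show that the rate $k/n$ fails on path space, and we find the true one. For smooth, bounded, uniformly elliptic systems, it is

$$\frac kn\sqrt{\log\frac{en}{k}}$$

whenever the mean field affects the noise covariance to first order. The lower bound holds for every such system, however weak the interaction.

The lower bound adds test functions over dyadic scales, an idea from the matching theorem of Ajtai, Komlós and Tusnády [8]. The upper bound uses Malliavin integration by parts [9] and Burkholder's method of concave functions [10]. Its main step lets the test function decide in which of two directions to integrate by parts. For the Euler scheme, a gain of the pathwise Wasserstein error over the strong error was proved earlier in [11].

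Section II describes the model. Section III gives the two bounds, Section IV treats the remaining systems, and Section V concludes. The two longer proofs are in the Appendix. Table I lists the notation.

**Table I. Summary of notations**

| Symbol | Meaning |
|---|---|
| $\Vert y\Vert$ | supremum over $t\in[0,1]$ of the Euclidean norm of $y(t)$ |
| $\Vert \xi\Vert_p$ | $L^p$ norm of $\xi$, or of $\Vert\xi\Vert$ if $\xi$ is a path |
| $\xi=O(a)$ | $\Vert\xi\Vert_p\le C_pa$ for every finite $p$ |
| $c,C$ | positive constants depending on the model, never on $n$ or $k$ |
| $\mathcal D_j$ | half-open dyadic intervals of length $2^{-j}$ (level $j$) |
| $t_I$ | left endpoint of $I$ |
| $e_I$ | Haar function of $I$, normalized in $L^2$ |
| $\Lambda_I(t)$ | $\int_0^te_I$, a tent function on $I\in\mathcal D_j$ of height $2^{-j/2-1}$ |

## II. The problem setting

Let all players in the model of [1] use the same individual state feedback. After inserting it into the coefficients and rescaling time to $[0,1]$, the states $X^i\in\mathbb R^d$ satisfy

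$$dX^i_t=b(t,X^i_t,m^n_t)\,dt+\sigma(t,X^i_t,m^n_t)\,dB^i_t,\qquad m^n_t=\frac1n\sum_{i=1}^n\delta_{X^i_t}.\tag{S}$$

The $B^i$ are independent $d$-dimensional Brownian motions. We write $b(t,x,\mu)=\int b(t,x,w)\mu(dw)$, and likewise for $\sigma$. The following conditions are assumed throughout.

- (i) $b(t,x,w)$ and $\sigma(t,x,w)$ are smooth and bounded, with bounded derivatives of all orders.
- (ii) For some $\lambda>0$, $|\sigma(t,x,\mu)z|\ge\lambda|z|$ for all $t,x,z$ and all probability measures $\mu$.
- (iii) The initial states are i.i.d., independent of the noises, and have all moments.

These conditions are stronger than those of [1], so our lower bound applies within the class considered there.

### A. Mean-field representation

Let $\bar X^i$ solve the McKean–Vlasov equation with the same initial state and noise as $X^i$. Write $m_t$ for the law of $\bar X^i_t$, and put $\bar b(t,x)=b(t,x,m_t)$ and $\bar\sigma(t,x)=\sigma(t,x,m_t)$. By Itô's formula, these functions and their $x$-derivatives are Lipschitz in $t$. We study

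$$\mathcal W_{n,k}=\mathcal W_1\big(\mathcal L(X^1,\dots,X^k),\ \mathcal L(\bar X^1)^{\otimes k}\big),$$

where the Wasserstein distance uses the norm $\|\cdot\|$ on $C([0,1];\mathbb R^{dk})$.

The classical coupling argument [2], with the Burkholder–Davis–Gundy (BDG) and Marcinkiewicz–Zygmund inequalities, gives

$$X^i-\bar X^i=O(n^{-1/2}),\qquad\text{and hence}\qquad \mathcal W_{n,k}\le C\sqrt{k/n}.\tag{1}$$

**Definition 1.** The volatility is *active* if, for some $(t,x)$, the symmetric part of $\bar\sigma(t,x)^{-1}\sigma(t,x,w)$ is not constant in $w$. Otherwise it is *passive*.

Activity means that $\mu\mapsto\sigma\sigma^\top(t,x,\mu)$ has a nonzero derivative at $m_t$ for some $(t,x)$. If $d=1$, or if $\sigma$ is symmetric positive definite, it simply means that $\sigma$ depends on $w$.

**Example 1 (Kuramoto model).** Let $d=1$, $b=\sin(w-x)$ and $\sigma=1+\kappa\cos(w-x)$ with $|\kappa|<1$. Conditions (i) and (ii) hold, and the volatility is active exactly when $\kappa\neq0$.

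### B. Cost function

For a path-dependent loss $g$ and a risk index $\delta>0$, the risk-sensitive cost of a trajectory $X$ is

$$L_g(X)=\delta\log\mathbb E\,e^{g(X)/\delta}.$$

## III. The exact rate

### A. An approximating system in a random environment

Let $k\le n/2$. Let $(\tilde X^i)_{i>k}$ be the system (S) formed by the last $n-k$ players alone, and let $\tilde m_t$ be its empirical measure. We call this system the *environment*. It is independent of the initial states and noises of the first $k$ players. The symbol $\mathbb E^\circ$ denotes expectation with the environment frozen. Put

$$\beta(t,x)=b(t,x,\tilde m_t)-\bar b(t,x),\qquad \eta(t,x)=\sigma(t,x,\tilde m_t)-\bar\sigma(t,x).$$

Let $\mathcal E$ be the least number such that each $g\in\{\beta,\eta,\nabla\beta,\nabla\eta\}$ satisfies

$$|g(t,x)|+\frac{|g(t,x)-g(t',x)|}{|t-t'|^{1/4}}\le\mathcal E\,(1+|x|).$$

For $s\in[0,1]$, set $b^s=\bar b+s\beta$ and $\sigma^s=\bar\sigma+s\eta$. These are averages of $b$ and $\sigma$ against a probability measure. Their $x$-derivatives and $(\sigma^s)^{-1}$ therefore have deterministic bounds. For $i\le k$, solve

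$$dY^{s,i}_t=b^s(t,Y^{s,i}_t)\,dt+\sigma^s(t,Y^{s,i}_t)\,dB^i_t,\qquad Y_0^{s,i}=X^i_0.$$

Write $Y^s=(Y^{s,i})_{i\le k}$ and $U^s=\partial_sY^s$. Then $Y^{0,i}=\bar X^i$, and the components of $Y^s$ are i.i.d. under $\mathbb E^\circ$. Each component of $U^s$ starts at zero and solves

$$dU=(\nabla b^s[U]+\beta)(t,Y)\,dt+(\nabla\sigma^s[U]+\eta)(t,Y)\,dB.\tag{2}$$

**Proposition 1.**

(a) $\mathcal E=O(n^{-1/2})$. Under $\mathbb E^\circ$, uniformly in $s$, we have $U^{s,i}=O(\mathcal E)$ and $\partial_sU^{s,i}=O(\mathcal E^2)$. The same bounds hold for their drift and diffusion coefficients.

(b) $\mathbb E\|(X^i)_{i\le k}-Y^1\|\le Ck/n$.

(c) Let $\bar U^i$ be the average of $U^{0,i}$ over the environment. Then $\bar U^i$ and its drift and diffusion coefficients are $O(1/n)$.

*Proof.* (a) Let $\varphi(t,w)$ be smooth and bounded together with its derivatives, and put $\Delta_t=\langle\tilde m_t-m_t,\varphi(t,\cdot)\rangle$. Itô's formula gives

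$$d\Delta_t=a_t\,dt+\frac1{n-k}\sum_{i>k}\nabla\varphi(t,\tilde X^i_t)^\top\sigma(t,\tilde X^i_t,\tilde m_t)\,dB^i_t.\tag{3}$$

Both $\Delta_t$ and $a_t$ are differences between empirical averages and their limits. Replace each $\tilde X^i$ by $\bar X^i$ using (1), and apply the Marcinkiewicz–Zygmund inequality. This shows that both are $O(n^{-1/2})$, uniformly in $t$. Hence $\Delta_t-\Delta_{t'}=O(n^{-1/2}|t-t'|^{1/2})$.

Apply this to $b(t,x,\cdot)$, $\sigma(t,x,\cdot)$ and their first two $x$-derivatives. By Kolmogorov's criterion, the $C^{1/4}$ norms of $\beta,\eta,\nabla\beta,\nabla\eta$ on $[0,1]\times(z+[0,1]^d)$ are $O(n^{-1/2})$, uniformly in $z\in\mathbb Z^d$. Summing their $p$th powers with weights $(1+|z|)^{-p}$, for $p>d$, bounds $\mathcal E$. The remaining claims follow from (2) and its $s$-derivative by the BDG and Gronwall inequalities.

(b) Put $\tilde X^i=Y^{1,i}$ for $i\le k$, and let $\hat m$ be the empirical measure of all $n$ processes $\tilde X^i$. Then

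$$\hat m_t-\tilde m_t=\frac kn\Big(\frac1k\sum_{i\le k}\delta_{\tilde X^i_t}-\tilde m_t\Big).$$

Every $\tilde X^i$ is within $O(n^{-1/2})$ of $\bar X^i$. So $b(t,\tilde X^i_t,\cdot)$ and $\sigma(t,\tilde X^i_t,\cdot)$, integrated against this signed measure, have $L^2$ norm at most $C(k/n)k^{-1/2}$. Thus $(\tilde X^i)_{i\le n}$ solves (S) up to errors of that size in the coefficients. Gronwall's inequality gives

$$\max_{i\le n}\|X^i-\tilde X^i\|_2\le C\sqrt k/n.\tag{4}$$

Summing squares over $i\le k$ proves (b).

(c) Let $\epsilon_n(t)=\sup_x|\mathbb E(b,\sigma)(t,x,m^n_t)-(\bar b,\bar\sigma)(t,x)|$. By linearity, $\bar U^i$ solves (2) at $s=0$ with sources $\mathbb E\beta$ and $\mathbb E\eta$. First take $k=1$. By (4), these sources are bounded by $\epsilon_n(t)+C/n$. For $\varphi=(b,\sigma)(t,x,\cdot)$, exchangeability, (a) and (4) give

$$\mathbb E\langle m^n_t-m_t,\varphi\rangle=\mathbb E[\nabla\varphi(\bar X^1_t)\bar U^1_t]+O(1/n).$$

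Therefore $\epsilon_n(t)^2\le Cn^{-2}+C\int_0^t\epsilon_n^2$, so $\epsilon_n\le C/n$. For general $k$, the sources are bounded by $\epsilon_{n-k}\le C/n$. ∎

### B. The lower bound

**Theorem 1.** Assume (i)–(iii) and active volatility. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le k\le n$,

$$\mathcal W_{n,k}\ge c\,\frac kn\sqrt{\log\frac{en}k}.$$

*Proof.* See the Appendix. ∎

**Remark 1.** The logarithm arises as follows. At level $j$, the $k$ trajectories provide $k2^j$ observations of a volatility that fluctuates by $n^{-1/2}$. While $k2^j\ll n$, a test at that level detects a discrepancy of order $k/n$. There are about $\log(n/k)$ such levels. Their discrepancies add, whereas their Lipschitz constants add in squares.

### C. The matching upper bound

Call a functional $F$ *regular* if it is 1-Lipschitz and is a smooth function, bounded together with its derivatives, of finitely many averages of the path over intervals.

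Regular functionals suffice in Kantorovich duality. Indeed, any 1-Lipschitz functional can be truncated, composed with the piecewise linear interpolation of dyadic averages, and mollified in finite dimension. None of these operations increases its Lipschitz constant.

**Proposition 2.** For almost every environment, every regular $F$ and every integer $N\ge1$,

$$\big|\mathbb E^\circ[F(Y^1)-F(Y^0)-DF(Y^0)U^0]\big|\le C\big(k\mathcal E^2\sqrt N+\sqrt k\,\mathcal E\,2^{-N/4}\big).$$

The constant does not depend on $F$, $N$ or the environment.

*Proof.* See the Appendix. ∎

**Theorem 2.** Under (i)–(iii), for all $1\le k\le n$,

$$\mathcal W_{n,k}\le C\,\frac kn\sqrt{\log\frac{en}k}.$$

*Proof.* For $k>n/2$, use (1). Otherwise take $N=\lceil2\log_2(n/k)\rceil$ in Proposition 2 and average over the environment. By Proposition 1(a), the right side contributes at most $C(k/n)\sqrt N$. The linear term averages to $\mathbb E[DF(Y^0)\bar U]$, which is $O(\sqrt k/n)$ by Proposition 1(c). Proposition 1(b) completes the proof. ∎

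### D. Risk-sensitive costs

**Corollary 1.** Assume (i)–(iii) and active volatility. Let $g$ range over the 1-Lipschitz losses with values in $[0,1]$. For fixed $\delta>0$ and large $n$,

$$c_\delta\frac{\sqrt{\log n}}n\le\sup_g|L_g(X^1)-L_g(\bar X^1)|\le C_\delta\frac{\sqrt{\log n}}n.$$

*Proof.* For the upper bound, apply Theorem 2 to $e^{g/\delta}$. For $k=1$, the proof of Theorem 1 yields a 1-Lipschitz $F_1$ with values in $[0,1]$ such that $\mathbb EF_1(X^1)-\mathbb EF_1(\bar X^1)\ge c\sqrt{\log n}/n$. Take $g=\delta\log(1+F_1/\delta)$. ∎

## IV. Passive volatility

The next result shows that Definition 1 identifies exactly the systems with a logarithmic correction.

**Theorem 3.** Assume (i)–(iii) and passive volatility. Then $\mathcal W_{n,k}\le Ck/n$ for all $1\le k\le n$.

*Proof.* By (1), we may assume $k\le n/2$. The matrix $A=\bar\sigma^{-1}\eta$ is antisymmetric. With the environment frozen, the processes $\int e^{A(t,Y^{1,i}_t)}dB^i_t$ are therefore independent Brownian motions.

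We have $|\bar\sigma+\eta-\bar\sigma e^A|\le C|A|^2$. So $Y^{1,i}$ is within $O(\mathcal E^2)$ of the solution with coefficients $(\bar b+\beta,\bar\sigma)$ driven by the new Brownian motion. At a cost $C\sqrt k/n$ in $\mathcal W_1$, we may thus replace $\eta$ by zero in the definition of $Y^s$. Proposition 1(a) and (c) remain valid.

Now $U^s$ is the Malliavin derivative of $Y^s$ in the adapted direction $h^i_t=(\bar\sigma^{-1}\beta)(t,Y^{s,i}_t)$. For regular $F$, integration by parts gives

$$\mathbb E^\circ D^2F(Y^s)(U^s,U^s)=\mathbb E^\circ DF(Y^s)\Big[U^s\sum_{i\le k}\int h^i\cdot dB^i-D_hU^s\Big].$$

Both $U^s$ and the sum of stochastic integrals are $O(\sqrt k\,\mathcal E)$. Both $D_hU^s$ and $\partial_sU^s$ are $O(\sqrt k\,\mathcal E^2)$. Hence $|\partial_s^2\mathbb E^\circ F(Y^s)|\le Ck\mathcal E^2$. Conclude as in Theorem 2. ∎

## V. Concluding remarks

Under (i)–(iii) and active volatility, the path-space bound $n^{-1/2}$ of [1] can be improved to $\sqrt{\log n}/n$ and no further. With passive volatility it can be improved to $1/n$. These results concern a common feedback, such as a smooth mean-field equilibrium strategy. They do not address the convergence of exact $n$-player Nash equilibria. The exact rate for merely Lipschitz coefficients is not determined here.

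## Appendix

### Proof of Theorem 1

The distance $\mathcal W_{n,k}$ is nondecreasing in $k$. It therefore suffices to treat $n/k\ge K_0$ for a large constant $K_0$.

**Step 1: a fluctuation of the environment.** By activity, there are $(t_0,x_0)$ and a unit vector $v$ such that

$$\ell(x,w)=v^\top\bar\sigma(t_0,x)^{-1}\sigma(t_0,x,w)v$$

is not constant in $w$ at $x=x_0$. By continuity, we may take $t_0\in(0,1)$ dyadic. By ellipticity, $m_{t_0}$ has full support. So a smooth bump function $\chi$ near $x_0$ makes

$$\varphi(w)=\int\chi(x)\ell(x,w)\,m_{t_0}(dx)$$

nonconstant. In particular, $\langle m_{t_0},|\nabla\varphi|^2\rangle>0$.

Use (3) for this $\varphi$ on $[t_0-h,t_0]$. The martingale increment is orthogonal to $\Delta_{t_0-h}$. By (ii) and (1), its variance is at least $ch/n$ for small $h$ and large $n$. Hence $\|\Delta_{t_0}\|_2\ge(c\sqrt h-Ch)n^{-1/2}$. Fixing a small $h$ gives

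$$\|\Delta_{t_0}\|_2\ge c\,n^{-1/2}.\tag{5}$$

**Step 2: the test function.** Let $\theta(z)=2^{1+d/2}\big((v\cdot z)^2-\frac12\big)e^{-|z|^2/2}$. For a standard Gaussian vector $G$, direct integration gives

$$\mathbb E\theta(G)=0,\qquad\mathbb E[G\nabla\theta(G)^\top]=vv^\top.\tag{6}$$

For $I\in\mathcal D_j$ and a path $y$ in $\mathbb R^d$, put $z_I(y)=-\sqrt{12}\,2^j\int e_Iy\,dt$. For an Itô process this equals $\int\tilde\Lambda_I\,dy$, where $\tilde\Lambda_I=\sqrt{12}\,2^j\Lambda_I$ has $L^2$ norm one. So $z_I(y)=O(a)$ whenever the coefficients of $y$ are $O(a)$.

Let $\tau$ be a small dyadic number, fixed in Step 3. For $j$ large enough that $t_0,\tau\in2^{-j}\mathbb Z$, define

$$g_I(y)=\bar\sigma(t_I,y(t_I))^{-1}z_I(y),\qquad q_j(y)=2^{-j/2}\sum_{\substack{I\in\mathcal D_j\\ I\subset[t_0,t_0+\tau]}}\chi(y(t_I))\,\theta(g_I(y)).$$

Each summand is a function of $(y(t_I),z_I(y))$ that is uniformly bounded together with its derivatives. For a $k$-tuple of paths and a finite set $\mathcal J$ of levels, put

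$$Z_j(y)=k^{-1/2}\sum_{i\le k}\big(q_j(y^i)-\mathbb Eq_j(\bar X^1)\big),\qquad F=\sum_{j\in\mathcal J}2^{-j}\psi(Z_j),$$

where $\psi(z)=\sqrt{1+z^2}$. For all paths $y,u$, the Cauchy–Schwarz and Bessel inequalities give

$$|DF(y)u|\le C\sum_{j\in\mathcal J}\bigg(2^{-j/2}\|u\|+\Big(\sum_{I\in\mathcal D_j}\Big|\int e_Iu\,dt\Big|^2\Big)^{1/2}\bigg)\le C\sqrt{|\mathcal J|}\,\|u\|.\tag{7}$$

**Step 3: the response at one level.** For one player, let $G_I=\int\tilde\Lambda_I\,dB$. It is a standard Gaussian vector, independent of the past at time $t_I$. We have $g_I(\bar X)=G_I+O(2^{-j/2})$. By (6), $q_j(\bar X)$ is then a martingale sum of bounded variance plus $O(1)$. Consequently $\|Z_j(Y^0)\|_2\le C$.

Put $a_j=\sqrt{k2^j}$ and $\dot Z_j=DZ_j(Y^0)U^0$. Proposition 1(a) and (c), applied to each summand, give

$$\dot Z_j=O(a_j/\sqrt n),\quad Z_j(Y^1)=Z_j(Y^0)+\dot Z_j+O(a_j/n),\quad\mathbb E[\dot Z_j\mid Y^0]=O(a_j/n).\tag{8}$$

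We also need a lower bound on $\dot Z_j$. Freeze the environment and consider one player. By (2),

$$z_I(U^0)=(\nabla\bar\sigma[U^0_{t_I}]+\eta)(t_I,\bar X_{t_I})\,G_I+O(\mathcal E2^{-j/4}).$$

The term with $\nabla\bar\sigma$ cancels against the derivative of $\bar\sigma^{-1}$ in $g_I$. Thus

$$\partial_sg_I(Y^s)|_{s=0}=(\bar\sigma^{-1}\eta)(t_I,\bar X_{t_I})\,G_I+O(\mathcal E2^{-j/4}).$$

By (6), the $s$-derivative of one summand of $q_j$ has $\mathbb E^\circ$-mean

$$\mathbb E^\circ\big[\chi(\bar X_{t_I})\,v^\top(\bar\sigma^{-1}\eta)(t_I,\bar X_{t_I})v\big]+O(\mathcal E2^{-j/4})=\Delta_{t_0}+O(\mathcal E\tau^{1/4}).$$

The constants here do not depend on $\tau$. Summing gives $\mathbb E^\circ\dot Z_j=a_j\tau\big(\Delta_{t_0}+O(\mathcal E\tau^{1/4})\big)$. Fix $\tau$ small. Then (5) and Jensen's inequality give $\mathbb E\dot Z_j^2\ge ca_j^2/n$.

By (8) and the Cauchy–Schwarz and Chebyshev inequalities, the event $\{|Z_j(Y^0)|>A\}$ contributes at most $Ca_j^2/(nA)$ to this second moment. Taking $A$ large yields

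$$\mathbb E[\psi''(Z_j(Y^0))\dot Z_j^2]\ge ca_j^2/n.$$

Since $\psi'$ and $\psi'''$ are bounded, Taylor's formula and (8) imply

$$\mathbb E\psi(Z_j(Y^1))-\mathbb E\psi(Z_j(Y^0))\ge\frac{a_j^2}n\Big(c-\frac C{a_j}-\frac{Ca_j}{\sqrt n}\Big).$$

**Step 4: summing the levels.** For a large constant $j_0$, the last bracket is at least $c/2$ on

$$\mathcal J=\{j:\ j_0\le j\le\log_2(n/k)-j_0\}.$$

Hence $\mathbb EF(Y^1)-\mathbb EF(Y^0)\ge c|\mathcal J|k/n$. By (7), $F_1=F/(C\sqrt{|\mathcal J|})$ is 1-Lipschitz. Proposition 1(b) now gives

$$\mathbb EF_1(X^1,\dots,X^k)-\mathbb EF_1(Y^0)\ge\big(c\sqrt{|\mathcal J|}-C\big)\frac kn.$$

This proves the theorem when $K_0$ is large.

For $k=1$, we also have $|Z_j|\le C2^{j/2}$ everywhere. After enlarging $C$, this gives $0\le F_1\le1$, as used in Corollary 1. ∎

### A martingale inequality

Write $\bar{\mathbb E}$ for integration on $\Omega\times[0,1]$ against $\mathbb P\otimes dt$.

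**Lemma 1.** Let $(\mathcal F_j)$ be a filtration of product $\sigma$-fields on $\Omega\times[0,1]$. Let $f$ be a bounded function with values in a Euclidean space, such that $\int|f|\,dt\le1$ almost surely. Put $\nu_j=1+\bar{\mathbb E}[\,|f|\mid\mathcal F_j]$.

For $0\le j<N$, let $\xi_j$ be $\mathcal F_{j+1}$-measurable and centered given $\mathcal F_j$. Suppose that

$$|\xi_j|\le\nu_j^{-1/12}\Gamma_j,\qquad\bar{\mathbb E}\Gamma_j^{24}\le1,\qquad\Gamma_j\le\sqrt N+\rho_j,$$

where $\rho_j\ge0$ does not depend on $t$ and $\mathbb E\rho_j\le1/N$. Then $\big|\sum_j\bar{\mathbb E}[f\cdot\xi_j]\big|\le C\sqrt N$, with an absolute constant $C$.

*Proof.* Let $a=11/12$. On the convex set $\{\nu\ge1,\ |y|\le\nu\}$, define

$$\Phi(\nu,y)=\nu^a-\tfrac1{100}|y|^2\nu^{a-2}.$$

Then $0\le\Phi\le\nu$. In the direction $(x,z)$,

$$-D^2\Phi\ge\nu^{a-2}\Big(\tfrac{11}{144}x^2+\tfrac1{100}\big(2|z|^2-5|x||z|\big)\Big)\ge\tfrac1{100}\nu^{a-2}(x^2+|z|^2).$$

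Let $f_j=\bar{\mathbb E}[f\mid\mathcal F_j]$. Let $d_j$ be the increment of the martingale $(\nu_j,f_j)$ from $j$ to $j+1$, and put $x_j=|d_j|/\nu_j$. Along the first fraction $\frac12\min(1,1/x_j)$ of this increment, $\nu\le2\nu_j$. So the Taylor remainder of $\Phi$ is at most $-c\nu_j^a\min(x_j^2,x_j)$. Taking expectations and telescoping gives

$$\sum_j\bar{\mathbb E}\big[\nu_j^a\min(x_j^2,x_j)\big]\le C.\tag{9}$$

Now $\bar{\mathbb E}[f\cdot\xi_j]=\bar{\mathbb E}[(f_{j+1}-f_j)\cdot\xi_j]$, and the last integrand is bounded by $\nu_j^ax_j\Gamma_j$. By (9) and Cauchy–Schwarz, the sets $\{x_j\le1\}$ contribute at most

$$C\Big(\sum_j\bar{\mathbb E}[\nu_j^a\Gamma_j^2]\Big)^{1/2}\le C\sqrt N.$$

Here we used Hölder's inequality and $\bar{\mathbb E}\nu_j\le2$.

On $\{x_j>1\}$, bound the integrand by $\sqrt N\nu_j^ax_j+|f_{j+1}-f_j|\rho_j$. The first terms sum to at most $C\sqrt N$ by (9). The second terms sum to at most $2$, because $\int|f_j|\,dt\le1$ almost surely. ∎

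### Proof of Proposition 2

Freeze the environment and write $\mathbb E$ for $\mathbb E^\circ$. The left side of the proposition is always at most $C\sqrt k\,\mathcal E$, so we may assume $0<\mathcal E\le1$. Then $\sigma^s$ is $\frac14$-Hölder in time, with constant $C(1+|x|)$.

Put $R=N^{1/4}$. All bounds below are uniform in $s$ and $R$, and we suppress $s$. For random paths $y,z$, define the symmetric form

$$\mathcal B(y,z)=\mathbb E\,D^2F(Y)(y,z).$$

Let $\mathcal G_j$ be generated by the values of $Y$ on $2^{-j}\mathbb Z$. Let $\mathcal O_I$ be generated by its values outside the interior of $I$.

**Step 1: blocks and scores.** First consider one player. Let $J_t=\partial Y_t/\partial Y_0$, $\sigma_t=\sigma^s(t,Y_t)$ and $\eta_t=\eta(t,Y_t)/\mathcal E$. Variation of constants in (2) gives

$$U=\mathcal E\,JM,\qquad dM_t=J_t^{-1}(\eta_t\,dB_t+\alpha_t\,dt).$$

Here $\alpha_t=\mathcal E^{-1}\big(\beta-\sum_a\nabla\sigma^s_a[\eta_a]\big)(t,Y_t)$, and $a$ indexes columns.

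We use these standard facts [9, Chapters 1–2]:

- The Malliavin derivative of the state is $D_rY_t=J_tJ_r^{-1}\sigma_r1_{r\le t}$.
- The processes $Y,J,J^{-1}$ and their derivatives $D_r$ are $O(1)$, uniformly in $r$.
- For adapted directions $h^a$ and Malliavin differentiable coefficients $\zeta_a$, all with finite moments, $\mathbb E\sum_a\zeta_aD_{h^a}G=\mathbb E[G\,S[\zeta]]$, where the *score* is

$$S[\zeta]=\sum_a\Big(\zeta_a\int h^a\cdot dB-D_{h^a}\zeta_a\Big).\tag{10}$$

Add a root index $\varnothing$ of level $-1$, with $e_\varnothing=1$ and $t_\varnothing=0$. We regard it as the interval $[0,1]$, containing all the others. The Schauder expansion of $M$ gives

$$\frac U{\mathcal E}=\sum_IW_I,\qquad W_I(t)=\Lambda_I(t)J_tJ_{t_I}^{-1}\zeta_I,\qquad\zeta_I=J_{t_I}\int e_I\,dM.$$

For each $I$, take as directions $h^a$ the columns of $e_I(t)\sigma_t^{-1}J_tJ_{t_I}^{-1}$. For any vector $\zeta$,

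$$\sum_a\zeta_aD_{h^a}Y_t=\Lambda_I(t)J_tJ_{t_I}^{-1}\zeta.\tag{11}$$

By BDG, $\zeta_I$ and the $L^2(dr)$ norm of $D_r\zeta_I$ are $O(1)$. So are the $L^2(dt)$ norms of the $h^a$.

Fix a smooth cutoff $0\le\chi_0\le1$, equal to one on the unit ball and supported in the ball of radius two. Put $\vartheta(z)=z\chi_0(z/R)$. For $I\ne\varnothing$, split $W_I=u_I+v_I$ by inserting $\vartheta(\zeta_I)$ and $\zeta_I-\vartheta(\zeta_I)$ in (11). Let $S_I$ and $T_I$ be the corresponding scores. Let $\hat\zeta_I$ and $\hat S_I$ be the conditional expectations of $\vartheta(\zeta_I)$ and $S_I$, given $Y$ at the endpoints and midpoint of $I$.

For $k$ players, replace each block or coefficient $z$ by $k^{-1/2}(z^1,\dots,z^k)$, and each score $S$ by $k^{-1/2}\sum_iS^i$. Scores are i.i.d. and centered, so both operations preserve $O(\cdot)$ bounds uniformly in $k$. We now have $U=\sqrt k\,\mathcal E\sum_IW_I$. For $I\in\mathcal D_j$, the following properties hold.

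**(P1)** The paths $u_I,v_I$ vanish outside $I$, and $\max_{I\in\mathcal D_j}(\|u_I\|+\|v_I\|)=O(\sqrt{j+1}\,2^{-j/2})$.

To see this for one player, let $A=\|J^{-1}\eta_\cdot\|=O(1)$. The exponential martingale inequality gives

$$\mathbb P\Big(\max_I\Big|\int e_IJ^{-1}_t\eta_t\,dB_t\Big|>y^2\sqrt{j+1}\Big)\le\mathbb P(A>y)+C2^je^{-c(j+1)y^2}.$$

The drift part of $\int e_I\,dM$ is at most $2^{-j/2}\|J^{-1}\alpha\|$.

**(P2)** The variables $u_I,v_I,S_I,T_I$ are functions of $Y|_{\bar I}$. The scores $S_I,T_I,\hat S_I$ are centered given $\mathcal O_I$. For every $\mathcal O_I$-measurable path $z$ with finite moments,

$$\mathcal B(u_I,z)=\mathbb E[S_I\,DF(Y)z],\qquad\mathcal B(v_I,z)=\mathbb E[T_I\,DF(Y)z].$$

Indeed, these variables depend only on $Y_{t_I}$ and the increments of $B$ on $I$. By ellipticity, $Y|_{\bar I}$ determines those increments. By (11), our directional derivatives annihilate smooth functions of values of $Y$ outside the interior of $I$. Such functions pass through the integration by parts, and a monotone class argument extends this to $\mathcal O_I$-measurable factors. This proves the identities and the centering of $S_I,T_I$.

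By the Markov property, $Y|_{\bar I}$ is independent of $\mathcal O_I$ given its endpoints. This centers $\hat S_I$. It also shows that the scores of different intervals of level $j$ are independent given $\mathcal G_j$.

**(P3)** $S_I=O(1)$ and $T_I=O(R^{-16})$.

Both scores are $O(1)$ by (10). For one player, $T_I$ vanishes unless $|\zeta_I|>R$, and $\zeta_I$ has bounded moments of all orders.

**(P4)** We have $|\hat\zeta_I|\le2R$, $\hat\zeta_I=O(1)$, and

$$u_I-\Lambda_I\hat\zeta_I=O(2^{-3j/4}),\qquad S_I-\hat S_I=O(2^{-j/4}).$$

For one player, put $g=\sigma_{t_I}^{-1}\int e_I\,dY$, and let $p_a$ be column $a$ of $\sigma_{t_I}^{-1}$. Freezing the coefficients at $t_I$ gives, up to errors $O(2^{-j/4})$,

$$\zeta_I=\eta_{t_I}g,\qquad\int h^a\cdot dB=p_a\cdot g,\qquad D_{h^a}\zeta_I=\eta_{t_I}p_a.$$

In the last identity, derivatives falling on the coefficients of $M$ contribute $O(2^{-j/2})$, because $\int|h^a|\,dt=O(2^{-j/2})$. All three right sides depend only on $Y$ at the endpoints and midpoint of $I$. Since $\vartheta$ and $\nabla\vartheta$ are uniformly Lipschitz, $\vartheta(\zeta_I)$ and $S_I$ are within $O(2^{-j/4})$ of their conditional expectations. Finally, $J_tJ_{t_I}^{-1}$ is within $O(2^{-j/2})$ of the identity, uniformly on $I$.

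**Step 2: reduction to a bilinear estimate.** Let $P$ be the part of $U$ with levels below $N$. For each player, $P=J\pi_N(J^{-1}U)$, where $\pi_N$ is linear interpolation on $2^{-N}\mathbb Z$. Differentiating the equation for $J$ gives $\partial_sJ=O(\mathcal E)$. Together with (P1), this yields

$$\partial_sP=O(\sqrt k\,\mathcal E^2),\qquad U-P=O(\sqrt k\,\mathcal E\,2^{-N/4}).$$

Moreover,

$$\partial_s\mathbb EF(Y)=\mathbb E[DF(Y)U],\qquad\partial_s\mathbb E[DF(Y)P]=\mathcal B(P,U)+\mathbb E[DF(Y)\partial_sP].$$

The proposition therefore follows from

$$\Big|\sum_{I:\ \mathrm{level}<N}\ \sum_K\mathcal B(W_I,W_K)\Big|\le C\sqrt N.\tag{12}$$

**Step 3: the terms that need no cancellation across levels.** Suppose $K\subset I$ has level $l$, with the root allowed. Integrating by parts along $W_I$ gives $\mathcal B(W_I,W_K)=\mathbb E[DF(Y)z_{IK}]$. Here $z_{IK}$ is $W_K$ times the score of $W_I$, minus the derivative of $W_K$ in that direction. By Step 1, it vanishes outside $K$ and is $O(2^{-l/2})$.

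For fixed levels of $I$ and $K$, these paths live on disjoint intervals. Their sum thus has $L^4$ norm at most $C2^{-l/4}$. All nested pairs together contribute at most $C\sum_l(l+2)2^{-l/4}\le C$ to (12).

For disjoint pairs and $y,z\in\{u,v\}$, write

$$\mathcal B_{jl}(y,z)=\sum_{I\in\mathcal D_j,\ K\in\mathcal D_l,\ I\cap K=\emptyset}\mathcal B(y_I,z_K).$$

Apply (P2) in $I$. The coefficient of $z_K$ is the sum of the scores lying to the left or right of $K$. It is bounded by three times their largest partial sum in time order. Doob's inequality, (P1) and (P3) give, for all $j,l\ge0$,

$$|\mathcal B_{jl}(y,z)|\le C\sqrt{l+1}\,2^{(j-l)/2},\tag{13}$$

with an extra factor $R^{-16}$ if $y=v$.

The terms with $j<N\le l$ therefore sum to at most $C\sqrt N$. If $j,l<N$ and one argument is $v$, take the geometric mean of (13) and its symmetric version. This gives $C\sqrt NR^{-8}=CN^{-3/2}$, so these terms also sum to at most $C\sqrt N$. It remains to prove

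$$\sum_{r\ge0}\Big|\sum_{0\le j<N-r}\mathcal B_{j,j+r}(u,u)\Big|\le C\sqrt N.\tag{14}$$

**Step 4: choosing the direction of integration by parts.** Since $F$ is regular, $DF(Y)z=\int f\cdot z\,dt$ with $f$ bounded and $\int|f|\,dt\le1$. Put

$$\mathcal F_j=\mathcal G_j\otimes\sigma(\mathcal D_j),\qquad\nu_j=1+\bar{\mathbb E}[\,|f|\mid\mathcal F_j].$$

The function $\nu_j$ is constant on intervals of level $j$, and $\int\nu_j\,dt\le2$ almost surely. We arrange for the path paired with $f$ to be small where $\nu_j$ is large.

Fix $r$ and put $l=j+r$. For disjoint $I\in\mathcal D_j$ and $K\in\mathcal D_l$, let

$$A_{IK}=\{\nu_j(K)\le8^r\nu_j(I)\}.$$

This event belongs to $\mathcal G_j\subset\mathcal O_I\cap\mathcal O_K$. Apply (P2) in $I$ on $A_{IK}$, and in $K$ on its complement. We obtain

$$\mathcal B_{jl}(u,u)=\bar{\mathbb E}[f\cdot\xi_j],\qquad\xi_j=\sum_{I\cap K=\emptyset}\big(1_{A_{IK}}S_Iu_K+1_{A_{IK}^c}S_Ku_I\big).\tag{15}$$

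To bound $\xi_j$, take $h\in\{j,l\}$ and order $\mathcal D_h$ by decreasing $\nu_j$, breaking ties by time. Let $\Sigma_m$ be the sum of the first $m$ scores. The order is $\mathcal G_h$-measurable, and the scores are independent and centered given $\mathcal G_h$. If they are $O(\kappa)$, then BDG and Hölder's inequality give

$$\mathbb E\max_{m'\le m}|\Sigma_{m'}|^p\le C_p\,m^{p/2-1}2^h\kappa^p.$$

Take $p\ge8$, so that $\frac12-\frac1p>\frac13$, and sum over dyadic $m$. This produces a variable $Q_j=O(\kappa)$ such that, for both levels and all $m$,

$$|\Sigma_m|\le Q_j\,2^{h/2}(m2^{-h})^{1/3}.$$

We apply this to the two kinds of coefficients in (15), using $\int\nu_j\,dt\le2$ and Markov's inequality.

- The scores multiplying $u_K$ form an initial segment of $\mathcal D_j$, with the ancestor of $K$ removed. The segment has relative size at most $\min(1,2\cdot8^r/\nu_j(K))$. Removing one term costs a factor three.
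- The scores multiplying $u_I$ form an initial segment of $\mathcal D_l$ of relative size at most $2\cdot8^{-r}/\nu_j(I)$.

For $\nu\ge1$, both $2^{-r/2}\min(1,8^r/\nu)^{1/3}$ and $2^{r/2}(8^{-r}/\nu)^{1/3}$ are at most $2^{-r/4}\nu^{-1/12}$. Hence

$$|\xi_j(t)|\le C\,2^{-r/4}\nu_j(t)^{-1/12}\,Q_j\big(2^{j/2}|u_{I(t)}(t)|+2^{l/2}|u_{K(t)}(t)|\big),\tag{16}$$

where $I(t)\in\mathcal D_j$ and $K(t)\in\mathcal D_l$ contain $t$. The same bound holds for any paths supported on the corresponding intervals and any conditionally independent, centered scores.

**Step 5: applying Lemma 1.** In (15), first replace the scores by $\hat S_I,\hat S_K$. Then replace the blocks by $\Lambda_I\hat\zeta_I,\Lambda_K\hat\zeta_K$. Call the result $\hat\xi_j$.

Apply (16) to each of the two differences. For the first, use (P1) and $\kappa=2^{-j/4}$. For the second, use (P4) and bound the maximum over intervals in $L^8$. This gives

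$$\mathbb E\|\xi_j-\hat\xi_j\|\le C(r+1)2^{-r/4}2^{-j/8}.$$

Since $\int|f|\,dt\le1$, these errors contribute at most $C$ to (14).

Let $\lfloor t\rfloor_h$ denote rounding down to $2^{-h}\mathbb Z$. For $I\in\mathcal D_h$,

$$\Lambda_I(t)=\sum_{q\ge0}\big[\Lambda_I(\lfloor t\rfloor_{h+q+1})-\Lambda_I(\lfloor t\rfloor_{h+q})\big].$$

The $q$th term vanishes outside $I$, is bounded by $2^{-h/2-q}$, and is constant on intervals of level $h+q+1$. Expand $\hat\xi_j=\sum_q\xi_{j,q}$ accordingly.

Each $\xi_{j,q}$ is $\mathcal F_{j+r+q+1}$-measurable. It is also centered given $\mathcal F_j$. Indeed, $1_{A_{IK}}\hat\zeta_K$ is $\mathcal O_I$-measurable and $\mathbb E[\hat S_I\mid\mathcal O_I]=0$. The terms with $\hat S_K$ are treated in the same way.

By (16), $|\xi_{j,q}|\le C2^{-q-r/4}\nu_j^{-1/12}\Gamma_j$, where

$$\Gamma_j(t)=c\,Q_j\big(|\hat\zeta_{I(t)}|+|\hat\zeta_{K(t)}|\big),\qquad Q_j=O(1).$$

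For a small constant $c$, (P4) gives $\bar{\mathbb E}\Gamma_j^{24}\le1$ and $\Gamma_j\le R^2+\rho_j$, with $\rho_j=4cRQ_j1_{\{Q_j>R\}}$. Here $R^2=\sqrt N$ and

$$\mathbb E\rho_j\le4cR^{-6}\,\mathbb EQ_j^8\le1/N.$$

Lemma 1 therefore applies along each residue class of $j$ modulo $r+q+1$. It yields

$$\Big|\sum_j\bar{\mathbb E}[f\cdot\xi_{j,q}]\Big|\le C(r+q+1)\,2^{-q-r/4}\sqrt N.$$

Summing over $q$ and $r$ proves (14). This establishes (12) and the proposition. ∎
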